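\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof that the median in the gamma distribution is convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Berg and Pedersen that the median $m(x)$ of the gamma distribution with shape parameter $x>0$ satisfies $m''(x)>0$. The same argument gives $0<m'(x)<1$.
\end{abstract}

\noindent
2020 {\em Mathematics Subject Classification}:\\
primary 60E05; secondary 26A51, 33B20.

\noindent
Keywords: median, gamma distribution, convexity, sign changes.
\bigskip

\section{Introduction}
For $x>0$, let $m(x)$ denote the median of the gamma distribution with shape parameter $x$, that is, the positive number for which
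\begin{equation}
\label{eq:def}
\int_0^{m(x)}e^{-t}t^{x-1}\,dt=\int_{m(x)}^{\infty}e^{-t}t^{x-1}\,dt.
\end{equation}
Chen and Rubin \cite{CR} conjectured that the sequence $m(n)-n$ decreases. Proofs were given in \cite{Alm}, \cite{AJ} and \cite{A1}, and Berg and Pedersen \cite{BP1} obtained the continuous version $0<m'(x)<1$. Alzer \cite{A2} showed that the sequence $m(n)$ is convex, and Berg and Pedersen \cite{BP2} then proved that $m''(x)>0$ for all $x>0$.

The only earlier proof of the last inequality known to us is the one in \cite{BP2}. It depends on a sharp bound for the derivative of an auxiliary function $\xi$, obtained in \cite[Section 5]{BP1} by conformal mapping and the theory of Pick functions. A chain of estimates then leads to two numerical maximizations, one for $x<1$ and one for $x\geq 1$. The purpose of this note is to prove both theorems of Berg and Pedersen by one calculus argument, which treats all $x$ alike and needs no prior bounds on $m$ and no numerical work.

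\begin{thm}
\label{thm:main}
For every $x>0$ we have $m''(x)>0$ and $0<m'(x)<1$. Thus $m$ is strictly convex on $(0,\infty)$.
\end{thm}

We write $m''(x)$ as a positive multiple of the second moment of a function whose moments of order $0$ and $1$ vanish, and whose signs turn out to be $+,-,+$. That such a function has positive second moment is a classical principle; see Karlin and Novikoff \cite{KN}. Our change of variable, which pairs the two points where a function takes the same value, is of the kind used in \cite[Proposition 3.2]{BP1} and by Pinelis \cite{P}. The point here is to adapt that function to the unknown slope $m'(x)$. The elementary Lemma \ref{lemma:L} appears in Lyon's work on the beta median \cite[Lemma 3]{L}, and we include a short proof of it.

\section{Proofs}
By the implicit function theorem, $m$ is a $C^\infty$-function. For $x>0$ and $u\in\mathbb R$ we put
$$
w(u)=e^{xu-m(x)(e^u-1)},\qquad h(u)=u-m'(x)(e^u-1),
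$$
suppressing the dependence on $x$. Note that $\partial_x w=hw$.

We need two lemmas, which are proved after the theorem. The first records equation (\ref{eq:def}) and its first two derivatives.

\begin{lemma}
\label{lemma:I}
For $x>0$, the integrals $I_j=\int_{\mathbb R}\sgn(u)\,h(u)^j\,w(u)\,du$, $j=0,1,2$, converge absolutely and satisfy
$$
I_0=I_1=0,\qquad I_2=m''(x)\int_{\mathbb R}|e^u-1|\,w(u)\,du.
$$
\end{lemma}

\begin{lemma}
\label{lemma:L}
Let
$$
\Lambda(s)=\log\frac{se^s-e^s+1}{e^s-1-s},\qquad s>0.
$$
Then $\Lambda'(s)$ and $\Lambda(s)/s$ are strictly decreasing.
\end{lemma}

{\it Proof of Theorem \ref{thm:main}.}
Fix $x>0$ and put $c=m'(x)$. The equation $I_1=0$ reads
$$
c\int_{\mathbb R}|e^u-1|\,w(u)\,du=\int_{\mathbb R}|u|\,w(u)\,du,
$$
so $c>0$. Hence $h$ is strictly concave and tends to $-\infty$ as $u\to\pm\infty$. It attains its maximum $M\geq h(0)=0$ at $u=-\log c$.

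For $y<M$ let $a=a(y)$ and $b=b(y)$ be the two solutions of $h(u)=y$, with $a<-\log c<b$. Substituting $y=h(u)$ on each side of $-\log c$ gives
$$
I_j=\int_{-\infty}^{M}y^j\rho(y)\,dy,\qquad
\rho(y)=\sgn(a)\frac{w(a)}{|h'(a)|}+\sgn(b)\frac{w(b)}{|h'(b)|}.
$$
We determine the sign of $\rho$.

If $0<y<M$, then $h>0$ on $[a,b]$, so this interval does not contain $0$. Thus $a$, $b$ and $\rho(y)$ all have the sign of $-\log c$.

If $y<0$, then $a<0<b$. Put $s=b-a$. The equation $h(a)=h(b)$ says that $c(e^b-e^a)=s$, so $ce^a=s/(e^s-1)$ and $ce^b=se^s/(e^s-1)$. Consequently
$$
\frac{|h'(b)|}{|h'(a)|}=\frac{ce^b-1}{1-ce^a}=e^{\Lambda(s)},
\qquad
\frac{w(b)}{w(a)}=e^{(x-m(x)/c)s},
$$
and $\rho(y)$ has the sign of
\begin{equation}
\label{eq:sign}
x-\frac{m(x)}{c}-\frac{\Lambda(s)}{s}.
\end{equation}
Since $s$ is a continuous and strictly decreasing function of $y$, so is (\ref{eq:sign}), by Lemma \ref{lemma:L}.

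The expression (\ref{eq:sign}) vanishes at some $y_0<0$. Otherwise $\rho$ would have a constant nonzero sign on $(-\infty,0)$, as it has on the possibly empty interval $(0,M)$. Then $\rho(y)$ or $y\rho(y)$ would have a constant nonzero sign for $y\neq0$, contradicting $I_0=I_1=0$. Therefore
$$
(y-y_0)\rho(y)<0\qquad\text{for } y<0,\ y\neq y_0.
$$
The integral of $(y-y_0)\rho(y)$ over $(-\infty,M)$ is $I_1-y_0I_0=0$. So $(0,M)$ must be nonempty and $\rho$ must be positive there, which means that $c<1$. We now have $y(y-y_0)\rho(y)>0$ for all $y<M$ other than $y_0$ and $0$, whence
$$
I_2=I_2-y_0I_1=\int_{-\infty}^{M}y(y-y_0)\rho(y)\,dy>0.
$$
By Lemma \ref{lemma:I}, $m''(x)>0$. \hfill $\square$

\begin{rem}
\upshape
For $0<p\leq 1/2$ the same proof shows that the $p$-quantile $m_p$ satisfies $m_p''>0$ and $0<m_p'<1$ on $(0,\infty)$. Replace $m$ by $m_p$, and multiply every integrand in $u$ by $\lambda=(1-p)/p$ on the half-line $u<0$. Then $\Lambda(s)/s$ in (\ref{eq:sign}) becomes $(\Lambda(s)+\log\lambda)/s$, which is still strictly decreasing because $\lambda\geq1$.
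\end{rem}

\begin{rem}
\upshape
For comparison with \cite{BP2}, the function $\xi$ of \cite[(6)]{BP1} is given for $t>1$ by $\xi(t)=1-\Lambda'(s)$, where $s$ is the distance between the two real solutions of $z+e^{-z}=t$. Lemma \ref{lemma:L} thus corresponds to the monotonicity of $\xi$ on $(1,\infty)$. The concavity of $\xi$ and the bound $\xi'<8/135$ are not needed.
\end{rem}

{\it Proof of Lemma \ref{lemma:I}.}
The substitution $t=m(x)e^u$ turns $e^{-t}t^{x-1}\,dt$ into $m(x)^xe^{-m(x)}w(u)\,du$, so (\ref{eq:def}) says that $I_0=0$ for all $x>0$. We have
$$
\partial_xw=hw,\qquad \partial_x^2w=h^2w-m''(x)(e^u-1)w.
$$
For $x$ in a compact subset of $(0,\infty)$, the functions $w$, $hw$, $h^2w$ and $(e^u-1)w$ are bounded in absolute value by $Ce^{-\delta|u|}$ for some $C,\delta>0$. We may therefore differentiate $I_0=0$ twice under the integral sign. This gives the other two identities, since $\sgn(u)(e^u-1)=|e^u-1|$. \hfill $\square$

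\medskip
{\it Proof of Lemma \ref{lemma:L}.}
The functions $P(s)=se^s-e^s+1$ and $Q(s)=e^s-1-s$ are positive for $s>0$ and asymptotic to $s^2/2$ as $s\to0$, so $\Lambda(0+)=0$. As in \cite{L}, we express $\Lambda'$ through $N(s)=2\cosh s-2-s^2$. Multiplying out gives
\begin{align*}
P'Q-PQ'&=(e^s-1)^2-s^2e^s=e^sN,\\
PQ&=s(e^{2s}-1)-(e^s-1)^2-s^2e^s=e^s(sN'-N).
\end{align*}
Here $N(s)=\sum\nu_ns^n$, where $\nu_n=2/n!$ for even $n\geq4$ and $\nu_n=0$ otherwise. Hence $\Lambda'>0$ and $1/\Lambda'=sN'/N-1$. The last function is strictly increasing, because
$$
sN^2\Bigl(\frac{sN'}{N}\Bigr)'
=N\sum_n n^2\nu_ns^n-\Bigl(\sum_n n\nu_ns^n\Bigr)^2
=\sum_{k<n}(n-k)^2\nu_k\nu_ns^{k+n}>0.
$$
So $\Lambda'$ is strictly decreasing, and so is $\Lambda(s)/s=\int_0^1\Lambda'(st)\,dt$. \hfill $\square$

\end{document}
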